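\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\MM}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\newcommand{\XX}{\mathcal X}
\newcommand{\EE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\numberwithin{equation}{section}

\title{Sharp pointwise asymptotics in the strongly coupled\\ FitzHugh--Nagumo model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spatially homogeneous mean-field FitzHugh--Nagumo equation with cubic nonlinearity, when the coupling $1/\eps$ diverges and the diffusion coefficient of the adaptation variable is at most $\eps$, possibly zero. For all initial laws with bounded fourth moment, we give an explicit formula, centered at the mean of the solution, for the suitably scaled logarithm of the density. The error is $O(\sqrt\eps)$, uniformly on bounded sets of voltage and adaptation and for all times $t\ge\tau>0$. This rate is optimal as soon as the voltage drives the adaptation. The formula identifies every limit point of the Hopf--Cole transform, whose compactness for a truncated equation was established by Qui\~ninao and Touboul. Under their assumptions, we also compute the density itself with relative error $O(\eps)$, uniformly for $t\ge\tau$. For ill-prepared initial densities that are locally Lipschitz in the adaptation variable, with an integrable voltage envelope, we identify the first corrector on bounded time intervals. For the homogeneous cubic model, this answers two questions of Blaustein and Bouin.
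\end{abstract}

\section{Introduction}

Gap junctions pull the membrane potentials of connected neurons towards one another, and they are thought to favor synchronous activity. In a large noisy network, synchrony is never perfect. A complete description should say how many cells are found at a given distance from the collective state, including distances at which that number is exponentially small.

We consider this question for FitzHugh--Nagumo neurons. Each cell has a voltage $v$ and an adaptation variable $x$, which in isolation obey
\begin{equation}\label{eq:ode}
\dot v=-N(v)-x,\qquad \dot x=bv-ax,
\end{equation}
with $N(v)=v(v-\lambda)(v-1)+I$. In a fully connected network of conductance $1/\eps$, with independent noisy currents, the law $g_\eps$ of one cell converges to a solution of a McKean--Vlasov equation as the size of the network grows \cite{BFFT,MQT}. Weak coupling is analyzed in \cite{MQT}, and oscillations induced by noise and interaction in \cite{LP}. Stationary solutions and their bifurcations are studied in \cite{Bif}.

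The regime $\eps\to0$ was investigated by Qui\~ninao and Touboul \cite{QT}, who add a diffusion $\eps\partial_{xx}^2$ and assume Gaussian tails of width $\sqrt\eps$ at time zero. Their main theorem concerns an equation in which $N$ is truncated. It states that the Hopf--Cole transforms, that is, $\eps$ times the logarithms of the densities, converge along subsequences to a viscosity solution of
\begin{equation}\label{eq:QT}
(v-\alpha(t))\,\partial_v\psi+|\partial_v\psi|^2=0,\qquad \max_{x,v}\psi=0 .
\end{equation}
This problem has many solutions, and it says almost nothing about the variable $x$. A formal computation in \cite{QT} singles out
\begin{equation}\label{eq:guess}
\psi=-\tfrac12(v-\alpha(t))^2-\tfrac a2(x-\beta(t))^2,
\end{equation}
where $(\alpha,\beta)$ solves \eqref{eq:ode}.

Later works treat a spatially extended model, with more general $N$ and no noise on $x$. Blaustein and Filbet \cite{BF} obtain a Gaussian voltage profile in Wasserstein distance, and Blaustein \cite{B} does so in $L^1$ and weighted $L^2$ spaces. These estimates do not determine the exponentially small values of the density. The closest result to ours is that of Blaustein and Bouin \cite{BB}. They consider well-prepared data, which are already Gaussian of variance $\eps$ in $v$ and have a logarithm of order one in $x$. They prove that the Hopf--Cole transform tends to $-\frac12(v-\alpha)^2$, with a local error $O(\eps e^{Ct})$. They leave two problems open: to treat ill-prepared data, and to prove the convergence of the first corrector, which carries the dependence on the adaptation variable.

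Here we determine the logarithm of the density in both variables, for the untruncated homogeneous cubic equation, with or without noise on $x$. The only assumption on the initial law is a bound on its fourth moment. The rate is optimal, and the estimate, centered at the mean of the solution, is uniform for $t\ge\tau>0$. Under further assumptions on the data we also obtain the prefactor, and we answer both questions of \cite{BB} for this model.

Section~\ref{sec:model} presents the model and the results. Section~\ref{sec:bounds} contains a priori bounds, including a pathwise comparison that removes the initial condition from the problem. In section~\ref{sec:last} we compute the transition density over a time interval of fixed length. Section~\ref{sec:limit} extends this computation to all times and proves the main theorem. The prefactor and the limit are characterized in section~\ref{sec:char}.

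\section{The mean-field FitzHugh--Nagumo model}\label{sec:model}

\subsection{Setting, model and definitions}

Let $N$ be a monic cubic polynomial, $a>0$, $b\ge0$ and $0\le\delta\le\eps$. If $b=0$, we require $\delta=\eps$. We study
\begin{equation}\label{eq:pde}
\partial_tg_\eps=\partial_x\big((ax-bv)g_\eps+\delta\,\partial_xg_\eps\big)
+\partial_v\Big(\big(N(v)+x+\eps^{-1}(v-\alpha_\eps(t))\big)g_\eps+\partial_vg_\eps\Big),
\end{equation}
where $\alpha_\eps=\int v\,g_\eps$. We also set $\beta_\eps=\int x\,g_\eps$. The equation of \cite{QT} corresponds to $\delta=\eps$, and the original hypoelliptic model to $\delta=0$. The initial condition is a probability measure $g^0_\eps$, and we always assume

\medskip\noindent\textbf{(M)}\quad $\int(x^4+v^4)\,dg_\eps^0\le M$, with $M$ independent of $\eps$.

\medskip\noindent In one statement we use the tail condition of \cite{QT}, which implies (M):

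\medskip\noindent\textbf{(H)}\quad $g^0_\eps$ has a density, and $\eps\log g_\eps^0\le B-\frac A2(x^2+v^2)$ for fixed $A,B>0$.

\medskip
By the solution of \eqref{eq:pde} we mean the law of the process
\begin{equation}\label{eq:sde}
dv_t=-\big(N(v_t)+x_t+\eps^{-1}(v_t-\alpha_\eps(t))\big)dt+\sqrt2\,dW^1_t,\qquad
dx_t=(bv_t-ax_t)dt+\sqrt{2\delta}\,dW^2_t,
\end{equation}
with $\alpha_\eps(t)=\E v_t$ and independent Brownian motions $W^1,W^2$. This process is well defined. Indeed, the drift is one-sided Lipschitz, so a continuous input $\alpha$ determines a unique global solution. The map $\alpha\mapsto\E v$ is then a contraction for an exponentially weighted supremum norm. We will see that $g_\eps(t)$ has a continuous density in the regions considered, and all pointwise statements refer to it.

Deviations from the mean are denoted by
\[
u=v-\alpha_\eps(t),\quad y=x-\beta_\eps(t),\qquad u_0=v_0-\alpha_\eps(0),\quad y_0=x_0-\beta_\eps(0),
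\]
and we write $z=(u,y)$, $z_0=(u_0,y_0)$. The adaptation variable feels both its own noise and the filtered voltage noise. Its effective diffusion coefficient and its normalized variance are
\[
D=\delta+b^2\eps^2,\qquad \Sigma(t)=\frac{1-e^{-2at}}a .
\]

The prefactor requires a little more notation. Let $\rho=\eps+O(\eps^2)$ be the smallest positive root of $\rho(\eps^{-1}-a-b\rho)=1$, and set
\[
\kappa=b\rho,\qquad a_\eps=a+\kappa,\qquad
\sigma_t^2=(\delta+\kappa^2)\frac{1-e^{-2a_\eps t}}{a_\eps},\qquad
\gamma_t(d)=\frac{e^{-d^2/2\sigma_t^2}}{\sqrt{2\pi}\,\sigma_t},
\]
for $0<t\le\infty$. Finally, let
\begin{gather*}
\Phi(t,u)=\int_0^u\big(N(\alpha_\eps(t)+\theta)-N(\alpha_\eps(t))\big)d\theta,\qquad
\MM=\frac1{\sqrt{2\pi\eps}}\exp\Big(-\frac{u^2}{2\eps}-uy-\Phi(t,u)\Big),\\
\bar g_\eps(t,x,v)=\MM\int\gamma_t\big(y-\kappa u-e^{-a_\eps t}(y_0+\kappa u_0)\big)\,g^0_\eps(dx_0,dv_0).
\end{gather*}

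We fix $\tau,R>0$. Constants $C,c>0$ may depend on $N,a,b,M,\tau,R$ and on the bounds named in the statement at hand. They never depend on $\eps$, $\delta$ or $t$. All statements hold for $\eps$ below a threshold depending on the same quantities. We often use that $c\eps^2\le D\le C\eps$, and that $\sigma_t^2=D\Sigma(t)(1+O(\eps))$ is comparable to $D$ for $t\ge\tau$.

\subsection{Summary of the main results}

\begin{theo}\label{th:main}
Assume (M), and define
\[
\varphi_\eps(t,x)=D\log\int\exp\Big(-\frac{(y-e^{-at}y_0)^2}{2D\,\Sigma(t)}\Big)\,g_\eps^0(dx_0,dv_0).
\]
For all $t\ge\tau$ and $|(x,v)|\le R$,
\begin{equation}\label{eq:main}
\Big|D\log g_\eps(t,x,v)+\frac D{2\eps}(v-\alpha_\eps(t))^2-\varphi_\eps(t,x)\Big|\le C\sqrt\eps .
\end{equation}
If $b>0$, the rate is optimal. There are an initial law independent of $\eps$ and a radius $R$ for which the left-hand side at $t=1$ has supremum at least $c\sqrt\eps$.
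\end{theo}

The function $\varphi_\eps$ is bounded on this range. When $\delta=\eps$, we have $D=\eps(1+b^2\eps)$, so \eqref{eq:main} reads
\[
\eps\log g_\eps=-\tfrac12(v-\alpha_\eps(t))^2+\varphi_\eps(t,x)+O(\sqrt\eps).
\]
When $\delta=0$, the natural transform is $\eps^2\log g_\eps$. The voltage term is then smaller than the error in \eqref{eq:main}, and the voltage profile is described by the next result.

\begin{theo}\label{th:sharp}
Assume (M), and let $|(x,v)|\le R$.
\begin{enumerate}
\item If $\delta=\eps$ and (H) holds, then $|g_\eps/\bar g_\eps-1|\le C\eps$ for all $t\ge\tau$.
\item Let $T>\tau$. Suppose that $g^0_\eps$ has a density and that, for every $\Lambda>0$,
\begin{equation}\label{eq:L}
\sup_\eps\int_\R(1+v^6)\sup_{|x|\le\Lambda}g^0_\eps(x,v)\,dv<\infty .
\end{equation}
Then $|g_\eps-\bar g_\eps|\le C\eps\MM$ for $\tau\le t\le T$. If moreover $g^0_\eps$ is $C^1$ in $x$ and $|\partial_xg^0_\eps|$ also satisfies \eqref{eq:L}, then
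\begin{equation}\label{eq:corr}
g_\eps=\MM\,\Big(e^{at}\,\nu_\eps\big(\beta_\eps(0)+e^{at}y\big)+O(\sqrt D)\Big),\qquad\tau\le t\le T,
\end{equation}
where $\nu_\eps(x)=\int g^0_\eps(x,v)\,dv$.
\item Under (M) alone, there is a time $t_\eps$ such that, for $t\ge t_\eps$,
\[
\Big|\log\frac{g_\eps}{\MM\,\gamma_\infty(y-\kappa u)}\Big|\le C\eps\Big(1+\frac{\eps^2y^2}{D^2}\Big).
\]
For stationary or time-periodic solutions with finite fourth moment, this holds at all times, with $C$ independent of the solution.
\end{enumerate}
\end{theo}

Part 2 requires no concentration at time zero. For $\delta=0$, wherever the value of $\nu_\eps$ in \eqref{eq:corr} is bounded below, it gives
\[
\log\big(\sqrt{2\pi\eps}\,g_\eps\big)+\frac{u^2}{2\eps}=-uy-\Phi(t,u)+at+\log\nu_\eps\big(\beta_\eps(0)+e^{at}y\big)+O(\eps).
\]
This is the corrector sought in \cite{BB}. Part 3 shows that, for $\delta=\eps$, the profile \eqref{eq:guess}, centered at the mean, is the large-time profile of every solution. At finite times the limit is in general different, as we now state.

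Recall that probability measures $\nu_\eps$ on $\R$ satisfy a weak large deviation principle at speed $1/D$, with rate $-\varphi_0$, if $\varphi_0:\R\to[-\infty,0]$ is upper semicontinuous and
\[
\liminf D\log\nu_\eps(U)\ge\sup_U\varphi_0\quad(U\text{ open}),\qquad
\limsup D\log\nu_\eps(K)\le\sup_K\varphi_0\quad(K\text{ compact}).
\]

\begin{cor}\label{cor:limit}
Assume (M). Suppose that the initial means converge to $(\alpha_0,\beta_0)$, and that the $x$-marginals of $g^0_\eps$ satisfy this principle. Let $(\alpha,\beta)$ solve \eqref{eq:ode} from $(\alpha_0,\beta_0)$, and set
\begin{equation}\label{eq:HL}
\varphi(t,x)=\sup_{x_0\in\R}\Big\{\varphi_0(x_0)-\frac{\big(x-\beta(t)-e^{-at}(x_0-\beta_0)\big)^2}{2\Sigma(t)}\Big\}.
\end{equation}
Then, locally uniformly in $(0,\infty)\times\R^2$,
\[
\eps\log g_\eps\to-\tfrac12(v-\alpha(t))^2+\varphi(t,x)\quad\text{if }\delta=\eps,\qquad
b^2\eps^2\log g_\eps\to\varphi(t,x)\quad\text{if }\delta=0 .
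\]
Under (M), every sequence $\eps\to0$ has a subsequence satisfying the two additional hypotheses. Hence all limit points have this form.
\end{cor}

Our proofs are probabilistic. The representation of a density through Girsanov's theorem and a Gaussian bridge is classical, see \cite{DF}, and so is Cram\'er's exponential change of measure. We also adapt the known deduction of lower-tail bounds for convex functions from a transport inequality. It is given in \cite[Theorem 5.14]{PV}, where it is traced to Bobkov--G\"otze and Samson.

\section{Uniform bounds for the non-local equation}\label{sec:bounds}

\subsection{Moments and centering}

Since $N$ is a monic cubic, for all $v,w\in\R$,
\begin{equation}\label{eq:mono}
w\big(N(v+w)-N(v)\big)\ge\tfrac14w^4-Cw^2 .
\end{equation}
Let $(\bar v,\bar x)$ solve \eqref{eq:sde} without noise, with the same input $\alpha_\eps$, starting from $(\alpha_\eps(0),\beta_\eps(0))$. The moment bounds in the next lemma follow \cite{QT,BF}.

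\begin{lem}\label{lem:mom}
The functions $\alpha_\eps,\beta_\eps,\bar v,\bar x,\dot{\bar v}$ are bounded by $C$ on $[0,\infty)$. The defect $\mathsf e(t)=\E N(v_t)-N(\alpha_\eps(t))$ satisfies $|\mathsf e(t)|\le C(\eps+e^{-2t/\eps})$. For $t\ge\tau$, we have $|\bar v-\alpha_\eps|+|\bar x-\beta_\eps|\le C\eps^2$.
\end{lem}

\begin{proof}
Since $\E[v^3(v-\E v)]\ge0$, It\^o's formula and Young's inequality give
\begin{equation}\label{eq:m4}
\tfrac d{dt}\E(x_t^4+v_t^4)\le C_0-c_0\,\E(x_t^4+v_t^4),
\end{equation}
where $C_0,c_0$ depend only on $N,a,b$. The means solve
\begin{equation}\label{eq:means}
\dot\alpha_\eps=-N(\alpha_\eps)-\beta_\eps-\mathsf e,\qquad\dot\beta_\eps=b\alpha_\eps-a\beta_\eps,
\end{equation}
so they and their derivatives are bounded. For $n=2,4$, It\^o's formula then yields
\[
\tfrac d{dt}\E(v_t-\alpha_\eps)^n\le-\tfrac n\eps\E(v_t-\alpha_\eps)^n+C .
\]
Both moments are therefore at most $C(\eps+e^{-2t/\eps})$. Expanding $N$ at $\alpha_\eps$ gives the bound on $\mathsf e$.

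Put $w=\bar v-\alpha_\eps$ and $j=\bar x-\beta_\eps$. By \eqref{eq:mono},
\[
\tfrac d{dt}|w|\le-\tfrac1{2\eps}|w|+|j|+|\mathsf e|,\qquad\tfrac d{dt}|j|\le-a|j|+b|w| .
\]
Thus $f=|j|+4b\eps|w|$ satisfies $\dot f\le-\frac a2f+4b\eps|\mathsf e|$ and $f(0)=0$, whence $|j|\le C\eps^2$. The first inequality now gives $|w|\le C(\eps^2+\eps e^{-t/2\eps})$. In particular $w/\eps$ is bounded, and so is $\dot{\bar v}$.
\end{proof}

\emph{From here until the last step of the proof of Proposition~\ref{prop:kernel}, we define $u,y,\Phi,\MM$ with $(\bar v,\bar x)$ in place of $(\alpha_\eps,\beta_\eps)$.} The process $X_s=(u_s,y_s)$ then solves
\begin{equation}\label{eq:X}
du_s=-\big(\eps^{-1}u_s+y_s+F(s,u_s)\big)ds+\sqrt2\,dW^1_s,\qquad dy_s=(bu_s-ay_s)ds+\sqrt{2\delta}\,dW^2_s,
\end{equation}
where
\[
F(s,u)=\partial_u\Phi(s,u)=u^3+c_2(s)u^2+c_1(s)u .
\]
The coefficients $c_1,c_2$ and their derivatives are bounded by $C$. We regard $F$ as given, so that \eqref{eq:X} defines a Markov process, which we may start from any point.

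\subsection{Dependence on the initial condition}

Let $X$ and $X^\circ=(u^\circ,y^\circ)$ solve \eqref{eq:X} with the same noise, from $z_0$ and from $0$ respectively. Write $(w,j)=X-X^\circ$ and $L_s=e^{-as}|y_0|$. The following bounds are deterministic. The first holds however large $u_0$ is, thanks to the cubic damping.

\begin{lem}\label{lem:path}
Almost surely, for all $s\ge0$,
\begin{align}
|j_s-e^{-as}y_0|&\le C\sqrt\eps\,(1+L_s),\label{eq:j}\\
|w_s|&\le w^0_s+C\min\{\eps(1+L_s),\,(1+L_s)^{1/3}\},\label{eq:w}\\
w_s^2+j_s^2&\le e^{-as}|z_0|^2.\label{eq:contr}
\end{align}
Here $0\le w_s^0\le|u_0|e^{-s/2\eps}$, and $w^0_s\le\eps$ for $s\ge\tau$.
\end{lem}

\begin{proof}
The noise cancels in the difference. By \eqref{eq:mono},
\begin{equation}\label{eq:wineq}
\tfrac d{ds}|w|\le-\tfrac1{2\eps}|w|-\tfrac14|w|^3+|j|,\qquad \tfrac d{ds}j=-aj+bw .
\end{equation}
Differentiating $w^2+j^2$ gives \eqref{eq:contr}.

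Let $w^0$ solve $\dot w^0=-w^0/2\eps-(w^0)^3/4$ with $w_0^0=|u_0|$. If $u_0\neq0$, the function $(w^0)^{-2}$ solves a linear equation, which shows that $(w^0_s)^{-2}\ge\frac\eps2(e^{s/\eps}-1)$. The stated bounds on $w^0$ follow. Moreover,
\[
\int_0^\infty w^0_s\,ds\le\int_0^\infty\frac{d\theta}{1/(2\eps)+\theta^2/4}=\pi\sqrt{2\eps}.
\]

Set $J_s=b\int_0^se^{-a(s-s')}|w_{s'}|\,ds'$ and $f=1+L+J$. Then $|j_s-e^{-as}y_0|\le J_s$, $|j|\le f$ and $\dot f\ge-af$. Consequently, both $w^0+4\eps f$ and $w^0+(4f)^{1/3}$ are supersolutions of the first inequality in \eqref{eq:wineq}. Hence
\begin{equation}\label{eq:min}
|w|\le w^0+\min\{4\eps f,(4f)^{1/3}\}\le w^0+C\sqrt\eps\,f^{2/3},
\end{equation}
where we bounded the minimum by the geometric mean. It follows that
\[
\dot J\le-\tfrac{5a}6J+bw^0+C\sqrt\eps\,(1+L^{2/3}).
\]
Since $L^{2/3}$ decays at the rate $2a/3<5a/6$, integration gives $J_s\le C\sqrt\eps(1+L_s^{2/3})$. This proves \eqref{eq:j}. It also shows that $f\le C(1+L)$, so that \eqref{eq:min} gives \eqref{eq:w}.
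\end{proof}

\subsection{Exponential moments of the slow variable}

By the choice of $\kappa$, the function $Z(z)=y+\kappa u$ satisfies, along \eqref{eq:X},
\begin{equation}\label{eq:Z}
dZ=-a_\eps Z\,ds-\kappa F(s,u_s)\,ds+\sqrt2\,\kappa\,dW^1+\sqrt{2\delta}\,dW^2 .
\end{equation}
Fix $t\ge2\tau$, and put $t'=t-\tau$ and $\omega_s=e^{-a_\eps(t-s)}$. Then
\begin{equation}\label{eq:dec}
e^{-a_\eps\tau}Z(X_{t'})=G+\RR^\circ+\Xi,
\end{equation}
where
\[
G=\int_0^{t'}\!\omega_s\big(\sqrt2\kappa\,dW^1_s+\sqrt{2\delta}\,dW^2_s\big),\quad
\RR^\circ=-\kappa\int_0^{t'}\!\omega_sF(s,u^\circ_s)\,ds,\quad
\Xi=e^{-a_\eps\tau}(j_{t'}+\kappa w_{t'}).
\]
The variable $G$ is a centered Gaussian of variance $\sigma_t^2-\sigma_\tau^2$. We control $\RR^\circ$ by means of
\[
\XX=1+|u^\circ_{t'}|+\Big|\int_0^{t'}\omega_sc_1(s)\,dW^1_s\Big|+\int_0^{t'}\omega_s\Big(|y^\circ_s|+\frac{|u^\circ_s|^2+|u^\circ_s|^3}\eps\Big)ds .
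\]
For $q\in\R$, let $\Q$ be the probability measure with density $\exp(qG-\frac12q^2\Var G)$.

\begin{lem}\label{lem:exp}
Almost surely, $|\RR^\circ|\le C\eps^2\XX$. Let $\Lambda,K\ge1$, $|q|\le\Lambda/D$ and $\eta=\eps|q|$. Then
\begin{gather}
\E^\Q\exp\big(\tfrac15|u^\circ_{t'}|^4+K|X^\circ_{t'}|^2\big)\le e^{C(1+\eps\eta^2)},\label{eq:E1}\\
\E^\Q e^{K\XX}\le e^{C(1+\eta)},\qquad \E^\Q|X^\circ_{t'}|^2\le C.\label{eq:E2}
\end{gather}
\end{lem}

\begin{proof}
We drop the superscript $\circ$. We have $|F-c_1u|\le C(u^2+|u|^3)$. In $\int\omega c_1u\,ds$, substitute
\[
u\,ds=\eps\big(-du-(y+F)\,ds+\sqrt2\,dW^1\big),
\]
and integrate the term in $du$ by parts. Since $|\frac d{ds}(\omega c_1)|\le C\omega$ and $\kappa\le C\eps$, this gives the first claim.

Under $\Q$, the equations for $u$ and $y$ acquire the drifts $h^u=2\kappa q\omega$ and $h^y=2\delta q\omega$. They satisfy $|h^u|\le C\eta$ and $|h^y|\le C$. Also $\eps\eta\le C$. Let $\mathcal L$ be the resulting generator, and let $V=\frac15u^4+K(u^2+y^2)$. We may assume $K\ge6/a$. Young's inequality gives
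\begin{align*}
-V_uF+V_u^2&\le-\tfrac18u^6+C(u^2+u^4),\\
-V_u\,y+bV_y\,u&\le\tfrac18u^6+(2+\tfrac18aK)y^2+Cu^2,\\
V_u\,(h^u-\eps^{-1}u)&\le-\tfrac1{2\eps}(u^4+Ku^2)+C\eps\eta^2,\\
V_y\,(h^y-ay)+\delta V_y^2+a_\eps Ky^2&\le-\tfrac34aKy^2+C.
\end{align*}
The first line uses $\frac45-\frac{16}{25}>\frac18$, and the third uses $\eps^3\eta^4\le C\eps\eta^2$. Adding these inequalities, we find for small $\eps$
\[
a_\eps V+\mathcal LV+V_u^2+\delta V_y^2\le-U+C(1+\eps\eta^2),\qquad U=\frac{u^4+Ku^2}{4\eps}+\frac{aK}4y^2 .
\]
Put $\chi_s=e^{-a_\eps(t'-s)}\le1$. By It\^o's formula, the process
\[
\exp\Big(\chi_sV(X_s)+\int_0^s\chi_{s'}\big(U(X_{s'})-C(1+\eps\eta^2)\big)ds'\Big),\qquad s\le t',
\]
is a positive local supermartingale starting at $1$. Since $\omega\le\chi$ and $\int\chi\le1/a$, we obtain
\[
\E^\Q\exp\Big(V(X_{t'})+\int_0^{t'}\omega_sU(X_s)\,ds\Big)\le e^{C(1+\eps\eta^2)} .
\]
This contains \eqref{eq:E1}.

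If $K$ is taken large enough, the last exponent dominates, up to an additive constant, any prescribed multiple of the terms of $\XX$ other than the stochastic integral. Under $\Q$, that integral is Gaussian with mean $O(\eta)$ and bounded variance. The Cauchy--Schwarz inequality and $\eps\eta^2\le C\eta$ give the first bound in \eqref{eq:E2}. Finally, under $\Q$,
\[
\tfrac d{ds}\E u^2\le-\eps^{-1}\E u^2+C\eps\,\E y^2+C\eps^{-1},\qquad
\tfrac d{ds}\E y^2\le-a\E y^2+C(1+\E u^2).
\]
Thus $\sup\E u^2\le C+C\eps^2\sup\E y^2$ and $\sup\E y^2\le C+C\sup\E u^2$, with suprema over $[0,t']$. The second bound in \eqref{eq:E2} follows.
\end{proof}

\section{The density over a fixed time interval}\label{sec:last}

We now compute the transition density $p(t',z';t,z)$ of \eqref{eq:X} from $z'=(u',y')$ at time $t'=t-\tau$ to $z$ at time $t$. Set
\[
d'=y-\kappa u-e^{-a_\eps\tau}Z(z'),\qquad \eta'=\eps|d'|/D .
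\]

\begin{prop}\label{prop:last}
For $|z|\le R$ and all $z'\in\R^2$, the density is continuous and positive. Writing $p(t',z';t,z)=\MM\,\gamma_\tau(d')\,e^{r}$, we have, for an absolute constant $k$,
\begin{align}
|r|&\le C\eps\,(1+|z'|)^k(1+\eta'^2),\label{eq:r1}\\
r&\le\tfrac17u'^4+C\big(1+d'^2+\eps\eta'^2\big).\label{eq:r2}
\end{align}
\end{prop}

\begin{proof}
We shift time to $[0,\tau]$. The notation $O_*(\theta)$ stands for a quantity bounded by $C(1+|z'|)^k\theta$, where $k$ may increase from line to line. Note that $\eps\eta'\le C|d'|\le C(1+|z'|)$.

\medskip\noindent\textbf{Step 1 (The linear equation).}
Let $Y$ solve \eqref{eq:X} with $F=0$ and $Y_0=z'$. In this proof $(u_s,y_s)$ are the coordinates of $Y_s$. With $\mu=\eps^{-1}-\kappa$, the variable $S=u+\rho y$ satisfies
\[
dS=-\mu S\,ds+\sqrt2\,dW^1+\rho\sqrt{2\delta}\,dW^2 .
\]
Together with \eqref{eq:Z}, this gives $\Var Z_s=\sigma_s^2$ and
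\[
\Var S_s=(1+\rho^2\delta)\frac{1-e^{-2\mu s}}\mu,\qquad
\Cov(S_s,Z_s)=2(\kappa+\rho\delta)\frac{1-e^{-(\mu+a_\eps)s}}{\mu+a_\eps}=O(\eps^2).
\]
Let $\ell=\Cov(S_\tau,Z_\tau)/\Var S_\tau=2\kappa+O(\eps^2)$. The centered variables
\[
\hat S=S_\tau-e^{-\mu\tau}S_0,\qquad\hat Z=Z_\tau-e^{-a_\eps\tau}Z_0-\ell\hat S
\]
are independent, with variances $\eps+O(\eps^3)$ and $\sigma_\tau^2+O(\eps^3)$. When $Y_\tau=z$, they take the values $u+\eps y$ and $d'$, up to errors $O(\eps^2(1+|z'|))$. The Jacobian of $z\mapsto(\hat S,\hat Z)$ is $1+O(\eps^2)$. Using $D\ge c\eps^2$, we conclude that the density $\Gamma$ of $Y_\tau$ satisfies
\begin{equation}\label{eq:Gamma}
\log\Gamma(z)=\log\big(\MM\gamma_\tau(d')\big)+\Phi(\tau,u)+O\big(\eps(1+|z'|^2+\eta'^2)\big).
\end{equation}

\medskip\noindent\textbf{Step 2 (The bridge).}
Conditionally on $Y_\tau=z$, we have $Y=m+\tilde Y$. Here $m=(m^u,m^y)$ is deterministic, and $\tilde Y$ is a centered Gaussian process whose law does not depend on $z,z'$. The formulas of Step 1 give
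\begin{gather*}
\frac{\Cov(u_s,\hat S)}{\Var\hat S}=e^{-\mu(\tau-s)}+O(\eps^2),\qquad\Cov(u_s,\hat Z)=O(\eps^2),\\
\Cov(y_s,\hat S)=O(\eps^2),\qquad\Cov(y_s,\hat Z)=O(D).
\end{gather*}
Regressing on $\hat S$ and $\hat Z$, and writing $n_s=u'e^{-\mu s}+ue^{-\mu(\tau-s)}$, we obtain
\begin{gather}
m^u_s=n_s+O\big(\eps(1+|z'|+\eta')\big),\qquad|m_s^y|\le C(1+|z'|),\label{eq:mean}\\
\varsigma_s:=\Var\tilde u_s=\eps\big(1+O(\eps+e^{-\mu s}+e^{-\mu(\tau-s)})\big),\qquad\Var\tilde y_s\le C\eps .\label{eq:var}
\end{gather}

We equip paths with the Hilbert norm
\[
\|Y\|^2=\int_0^\tau(\eps^{-2}u_s^2+\eps^{-1}y_s^2)\,ds .
\]
By Young's convolution inequality, the covariance operators of $S$ and $Z$ on $L^2(0,\tau)$ have norms at most $C\eps^2$ and $CD$. The same bounds hold for $u$ and $y$ respectively, and conditioning decreases the covariance. Hence the covariance operator of $\tilde Y$ for $\|\cdot\|$ has norm at most some constant $C_1$. By \eqref{eq:var}, its trace is at most $C/\eps$.

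\medskip\noindent\textbf{Step 3 (Change of measure and global bound).}
Neither $X$ nor $Y$ explodes. By Girsanov's theorem, the law of $X$ therefore has the density $\exp(-\frac1{\sqrt2}\int F\,dW^1-\frac14\int F^2ds)$ with respect to that of $Y$. We eliminate the stochastic integral by applying It\^o's formula to $\Phi(s,u_s)$, and we condition on $Y_\tau$. This yields
\begin{equation}\label{eq:gir}
p=\Gamma(z)\,e^{\frac12\Phi(0,u')-\frac12\Phi(\tau,u)}\,\E e^{-H(m+\tilde Y)},\qquad H(Y)=\frac12\int_0^\tau(\Pi_1+\Pi_2)(s,Y_s)\,ds,
\end{equation}
with
\[
\Pi_1=\eps^{-1}uF-\partial_uF-\partial_s\Phi,\qquad\Pi_2=yF+\tfrac12F^2 .
\]
Since $\Pi_1\ge-C(1+u^2/\eps)$ and $\Pi_2\ge-y^2/2$, we have
\[
-H\le C+C\eps\|m\|^2+C\eps\|\tilde Y\|^2 .
\]
By \eqref{eq:mean}, $\eps\|m\|^2\le C(1+|z'|^2+\eps\eta'^2)$. If $\lambda_i$ are the eigenvalues of the covariance of $\tilde Y$, then
\[
\E e^{C\eps\|\tilde Y\|^2}=\prod_i(1-2C\eps\lambda_i)^{-1/2}\le\exp\Big(2C\eps\sum_i\lambda_i\Big)\le C'.
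\]
Dominated convergence now shows that \eqref{eq:gir} is continuous in $z$. We combine these bounds with \eqref{eq:Gamma}, with $|y'|\le C(1+|d'|+|u'|)$, and with $\frac12\Phi(0,u')+Cu'^2\le\frac17u'^4+C'$. This proves \eqref{eq:r2}. The same argument shows that $\E e^{-2H}<\infty$.

\medskip\noindent\textbf{Step 4 (The mean of $H$).}
By \eqref{eq:mean}, $m^u=O_*(1)$ and $\int|m^u|\,ds=O_*(\eps(1+\eta'))$. The Gaussian moments of the bridge give
\[
\E[uF]=m^uF(m^u)+\varsigma\big(c_1+3c_2m^u+6(m^u)^2\big)+3\varsigma^2,\qquad
\E\,\partial_uF=c_1+O_*(|m^u|+\eps).
\]
Each of $\E[yF]$, $\E F^2$ and $\E\,\partial_s\Phi$ is $O_*(|m^u|+\eps)$. For the first, we use that $\Cov(y,F)=O_*(\eps)$ by \eqref{eq:var}. Therefore
\[
\E(\Pi_1+\Pi_2)=\eps^{-1}m^uF(m^u)+c_1(\varsigma/\eps-1)+O_*(|m^u|+\eps).
\]
The middle term has integral $O(\eps)$ by \eqref{eq:var}. Next,
\[
m^uF(m^u)-nF(n)=O_*\big(|n||m^u-n|+|m^u-n|^2\big),
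\]
so replacing $m^u$ by $n$ changes the integral of the first term by $O_*(\eps(1+\eta'^2))$. For any $s_0$ and $\theta$, a change of variables gives
\[
\int_0^\infty\theta e^{-\mu s}F(s_0,\theta e^{-\mu s})\,ds=\mu^{-1}\Phi(s_0,\theta).
\]
We apply this to the two exponentials in $n$. Their product is exponentially small, the $c_i$ are Lipschitz, and $\eps\mu=1+O(\eps^2)$. We obtain
\begin{equation}\label{eq:EH}
\E H=\tfrac12\Phi(0,u')+\tfrac12\Phi(\tau,u)+O_*\big(\eps(1+\eta'^2)\big).
\end{equation}

\medskip\noindent\textbf{Step 5 (Fluctuations of $H$).}
Jensen's inequality gives $\log\E e^{-H}\ge-\E H$. For the converse, consider an increment $(\Delta u,\Delta y)$ at a point $(u,y)$. Since $\partial_u^2\Pi_1\ge-C/\eps$,
\[
\Delta\Pi_1\ge-C\big(1+\eps^{-1}(|u|+|u|^3)\big)|\Delta u|-C\eps^{-1}|\Delta u|^2 .
\]
Writing $\Delta F$ for the increment of $F$, we also have
\[
\Delta\Pi_2=F\Delta y+(y+F)\Delta F+\Delta y\,\Delta F+\tfrac12|\Delta F|^2
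\ge F\Delta y-|\Delta y|^2+\Big[(y+F)\Delta F+\tfrac14|\Delta F|^2\Big].
\]
If $|\Delta u|\le1$, the bracket is at least $-C|y+F|(1+u^2)|\Delta u|$. If $|\Delta u|\ge1$, it is at least $-(y+F)^2\ge-(y+F)^2|\Delta u|$. In both cases it is at least $-C(1+u^6+y^2)|\Delta u|$. Young's inequality now shows that, for small $\eps$ and any two paths $Y,Y'$,
\begin{equation}\label{eq:semi}
H(Y)-H(Y')\le\Theta(Y)+\frac{\|Y-Y'\|^2}{2C_1},
\end{equation}
where
\[
\Theta(Y)=C\int_0^\tau\big(u_s^2+u_s^6+\eps^2(1+u_s^{12}+y_s^4)\big)ds .
\]
By Step 2, $\E\Theta=O_*(\eps(1+\eta'))$ under the bridge law.

We use Talagrand's transport inequality \cite{T,FU} in the following form. Let $\pi$ be a Gaussian measure on a separable Hilbert space, with covariance operator of norm at most $C_1$. Then any probability measure $\pi'$ can be coupled to $\pi$ so that $\E\|Y-Y'\|^2\le2C_1\operatorname{Ent}(\pi'|\pi)$.

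Take for $\pi$ the bridge law, and $d\pi'=e^{-H}d\pi/\E e^{-H}$. The relative entropy is finite by Step 3. By \eqref{eq:semi},
\[
\log\E_\pi e^{-H}=-\E_{\pi'}H-\operatorname{Ent}(\pi'|\pi)\le-\E_\pi H+\E_\pi\Theta .
\]
Thus $\log\E e^{-H}=-\E H+O_*(\eps(1+\eta'))$. Inserting \eqref{eq:Gamma} and \eqref{eq:EH} in \eqref{eq:gir}, we see that all the terms $\Phi$ outside $\MM$ cancel. This proves \eqref{eq:r1}.
\end{proof}

\section{The large coupling limit}\label{sec:limit}

\subsection{Transition density at arbitrary times}

Let $t\ge2\tau$ and $|z|\le R$, and write $p=p(0,z_0;t,z)$ and $L=e^{-at}|y_0|$. By the Markov property,
\begin{equation}\label{eq:CK}
p=\MM\,\E\big[\gamma_\tau(d')e^r\big],
\end{equation}
where $d'$ and $r$ are evaluated at $z'=X_{t'}$. We measure errors by
\[
\EE(d,\vartheta)=\eps+\frac{\eps^3d^2}{D^2}+\frac{\vartheta\,(|d|+\vartheta+\sqrt D)}D .
\]

\begin{prop}\label{prop:tilt}
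Let $L\le\Lambda$. Suppose that $\xi\in[-\Lambda,\Lambda]$ and $\vartheta\in[0,\Lambda]$ are deterministic, and that $|\Xi-\xi|\le\vartheta+\Lambda\eps^2\XX$ almost surely. Then, with $d=y-\kappa u-\xi$,
\[
\Big|\log\frac p{\MM\,\gamma_t(d)}\Big|\le C\,\EE(d,\vartheta).
\]
\end{prop}

\begin{proof}
Write $\EE=\EE(d,\vartheta)$. We apply Lemma~\ref{lem:exp} with $q=d/\sigma_t^2$, so that $\eps(1+\eta^2)\le C\EE$. Set
\[
\RR=\RR^\circ+\Xi-\xi,\qquad\tilde G=G-q\Var G,\qquad\zeta=(\tilde G+\RR)/\sigma_\tau .
\]
Under $\Q$, $\tilde G$ is a centered Gaussian of variance $\sigma_t^2-\sigma_\tau^2$. By \eqref{eq:dec}, $d'=q\sigma_\tau^2-\sigma_\tau\zeta$. Expanding the square in \eqref{eq:CK} gives the exact identity
\[
\frac p{\MM\gamma_t(d)}=\mathcal I:=\frac{\sigma_t}{\sigma_\tau}\,\E^\Q\big[e^{q\RR+r-\zeta^2/2}\big].
\]
Note that $\frac{\sigma_t}{\sigma_\tau}\E^\Q e^{-\tilde G^2/2\sigma_\tau^2}=1$, and that $1\le\sigma_t/\sigma_\tau\le C$.

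We first bound $\RR$. We know that $|\RR|\le\vartheta+C\eps^2\XX$, so $|q\RR|\le C\EE+C\eps\eta\XX$ with $\eps\eta\le C$. By \eqref{eq:E2} and Jensen's inequality, $\E^\Q e^{\XX/(1+\eta)}\le C$. In the same way, $\E^\Q e^{K\eps\eta\XX}\le e^{C\eps\eta(1+\eta)}$ for each fixed $K$. Hence, in $L^n(\Q)$ for each fixed $n$,
\begin{equation}\label{eq:Rb}
\|e^{|q\RR|}\|_n\le e^{C\EE},\qquad\|q\RR\|_n\le C\EE,\qquad\|\RR/\sigma_\tau\|_n\le C\min\{\EE,\sqrt\EE\}.
\end{equation}
Next we bound $r$. Lemma~\ref{lem:path} gives $|X_{t'}-X^\circ_{t'}|\le C$. Also $d'^2\le C(1+D\zeta^2)$, $\eta'^2\le C(\eta^2+\eps^2\zeta^2/D)$ and $D+\eps^3/D\le C\eps$. Proposition~\ref{prop:last} therefore yields
\begin{equation}\label{eq:rb}
|r|\le C(1+|X^\circ_{t'}|)^k(\EE+\eps\zeta^2),\qquad r\le\tfrac16|u^\circ_{t'}|^4+\tfrac14\zeta^2+C(1+\EE).
\end{equation}

H\"older's inequality with exponents $6$ and $6/5$, together with \eqref{eq:E1} and \eqref{eq:Rb}, gives $\mathcal I\le e^{C(1+\EE)}$. For a lower bound, we use Markov's inequality with \eqref{eq:E2} and \eqref{eq:Rb}. With $\Q$-probability at least $1/2$,
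\[
|X^\circ_{t'}|\le C,\qquad|q\RR|\le C\EE,\qquad\zeta^2\le C(1+\EE).
\]
On this event \eqref{eq:rb} gives $|r|\le C(1+\EE)$, so $\mathcal I\ge e^{-C(1+\EE)}$. This proves the claim when $\EE$ is bounded below.

Suppose now that $\EE\le1$. From $|e^s-1|\le|s|e^{s_+}$ and \eqref{eq:rb},
\[
|e^{q\RR+r}-1|\,e^{-\zeta^2/2}\le C\big(|q\RR|+\EE(1+|X^\circ_{t'}|)^k\big)\,e^{|q\RR|+|u^\circ_{t'}|^4/6}.
\]
By H\"older's inequality, \eqref{eq:E1} and \eqref{eq:Rb}, the right-hand side has expectation at most $C\EE$. Finally,
\[
|e^{-\zeta^2/2}-e^{-\tilde G^2/2\sigma_\tau^2}|\le|\RR|/\sigma_\tau .
\]
Hence $|\mathcal I-1|\le C\EE$, which proves the claim for small $\EE$.
\end{proof}

The following estimates are stated in the original coordinates of section~\ref{sec:model}.

\begin{prop}\label{prop:kernel}
Let $t\ge2\tau$, $|z|\le R$ and $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] For all $z_0$, $p\le\MM\exp\big((C-L/2)/D\big)$, with $C$ independent of $\Lambda$. If $L\le\Lambda$, then $p\le C\MM D^{-1/2}$.
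\item[(b)] If $L\le\Lambda$, then for all $u_0\in\R$,
\[
\Big|D\log\frac p\MM+\frac{(y-e^{-at}y_0)^2}{2\Sigma(t)}\Big|\le C\sqrt\eps .
\]
\item[(c)] If $|y_0|\le\Lambda$ and $|u_0|\le\eps^{-1/2}$, then with $d=y-\kappa u-e^{-a_\eps t}(y_0+\kappa u_0)$,
\[
\Big|\log\frac p{\MM\gamma_t(d)}\Big|\le C\,\EE(d,\eps^2|u_0|^3).
\]
\item[(d)] If $e^{-at/2}(1+|z_0|)\le\eps^3$, then with $d=y-\kappa u$,
\[
\Big|\log\frac p{\MM\gamma_\infty(d)}\Big|\le C\,\EE(d,0).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Lemma~\ref{lem:path} gives, for every $z_0$,
\begin{equation}\label{eq:Xi}
|\Xi-e^{-at}y_0|\le C\sqrt\eps\,(1+L),\qquad|w_{t'}|\le C(1+L)^{1/3}.
\end{equation}

(a) By \eqref{eq:r2} and \eqref{eq:Xi},
\[
\gamma_\tau(d')e^r\le CD^{-1/2}\exp\Big(\tfrac16|u_{t'}^\circ|^4+CL^{4/3}-\frac{d'^2}{4\sigma_\tau^2}\Big).
\]
The second assertion follows from \eqref{eq:E1} with $q=0$. For the first, we use $d'^2/4\sigma_\tau^2\ge d'^2+(|d'|-C)/D$. Since $|\Xi|\ge L/2-1$, \eqref{eq:dec} gives both
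\[
d'^2\ge\tfrac18L^2-C(1+|X^\circ_{t'}|^2)\qquad\text{and}\qquad|d'|\ge\tfrac12L-C-|G|-|\RR^\circ| .
\]
The term $L^2/8$ absorbs $CL^{4/3}$, and $|\RR^\circ|/D\le C\XX$. Thus
\[
p\le\MM\,e^{(C-L/2)/D}\;\E\exp\Big(\tfrac16|u^\circ_{t'}|^4+C|X^\circ_{t'}|^2+C\XX+|G|/D\Big).
\]
By H\"older's inequality, Lemma~\ref{lem:exp} and $\Var G\le CD$, the expectation is at most $e^{C/D}$.

(b) By \eqref{eq:Xi}, Proposition~\ref{prop:tilt} applies with $\xi=e^{-at}y_0$ and $\vartheta=C\sqrt\eps$. Then $D\EE\le C\sqrt\eps$, and
\[
D\log\gamma_t(d)=-\frac{(y-e^{-at}y_0)^2}{2\Sigma(t)}+O(\eps|\log\eps|).
\]

(c) Take $\xi=e^{-a_\eps t}Z(z_0)$. By \eqref{eq:Z},
\[
\Xi-\xi=-\kappa\int_0^{t'}\omega_s\big(F(s,u^\circ_s+w_s)-F(s,u^\circ_s)\big)ds .
\]
The difference under the integral is at most $C(|w|+|w|^3+|u^\circ|^3)$ in absolute value. By \eqref{eq:w}, $|w_s|\le|u_0|e^{-s/2\eps}+C\eps$. Hence $|\Xi-\xi|\le C\eps^2(|u_0|^3+\XX)$, and Proposition~\ref{prop:tilt} applies.

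(d) By \eqref{eq:contr}, $|\Xi|\le C\eps^3$. We apply Proposition~\ref{prop:tilt} with $\xi=\vartheta=0$, and use $\sigma_t^2=\sigma_\infty^2+O(\eps^3)$.

It remains to return from $(\bar v,\bar x)$ to $(\alpha_\eps,\beta_\eps)$. The two centers agree at time $0$, and by Lemma~\ref{lem:mom} they differ by $O(\eps^2)$ at time $t$. This changes $\log\MM$ by $O(\eps)$. It changes $\log\gamma_t(d)$ by $O(\eps^2(|d|+\eps^2)/D)=O(\EE(d,0))$. All four estimates are preserved.
\end{proof}

The domination used in (a) shows that $p$, and then $g_\eps(t,\cdot)=\int p\,dg^0_\eps$, are continuous on $\{|z|\le R\}$. Since $\tau$ and $R$ are arbitrary and the means are bounded, we may use Proposition~\ref{prop:kernel} for all $t\ge\tau$ and $|(x,v)|\le R$.

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{Step 1 (The estimate).} Let $\mathcal G=\exp\big(-(y-e^{-at}y_0)^2/2D\Sigma(t)\big)$. By (M), half of the initial mass lies in a fixed bounded set. Hence there is $K_0$ such that, for all large $\Lambda$,
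\[
\int_{L\le\Lambda}\mathcal G\,dg^0_\eps\ge e^{-K_0/D}.
\]
By (a), we can fix $\Lambda$ so that both $\mathcal G$ and $p/\MM$ are at most $e^{-(K_0+2)/D}$ on $\{L>\Lambda\}$. On $\{L\le\Lambda\}$, (b) gives $p/\MM=\mathcal G\,e^{O(\sqrt\eps/D)}$. The region $\{L>\Lambda\}$ therefore contributes at most half of each of the integrals of $\mathcal G$ and $p/\MM$. It follows that
\[
D\log(g_\eps/\MM)=\varphi_\eps+O(\sqrt\eps).
\]
Since $D\log\MM=-Du^2/2\eps+O(\eps|\log\eps|)$, this proves \eqref{eq:main}.

\medskip\noindent\textbf{Step 2 (Optimality).} Let $b>0$. Take $x_0=0$, and let $v_0$ have a density proportional to $(1+|v_0|)^{-6}$. Then (M) holds, the initial means vanish, and $\varphi_\eps=-y^2/2\Sigma(t)$. We evaluate at $t=1$ and $(u,y)=(0,1)$.

Fix $\theta\in(0,\frac12)$. The set $\{\theta\le\sqrt\eps\,u_0\le2\theta\}$ has mass at least $c_\theta\,\eps^{5/2}$. On this set, the quantities in (c) satisfy
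\[
d^2=(1-e^{-a_\eps}\kappa u_0)^2\le1-c\theta\sqrt\eps,\qquad
D\,\EE(d,\eps^2u_0^3)\le C\eps+C\theta^3\sqrt\eps,
\]
with $c,C$ independent of $\theta$. Keeping only this set in $g_\eps=\int p\,dg^0_\eps$, we find
\[
D\log g_\eps\ge-\frac1{2\Sigma(1)}+(c\theta-C\theta^3)\sqrt\eps-C_\theta\,\eps|\log\eps| .
\]
A small fixed $\theta$ gives the result. \qed

\section{Characterization of the prefactor and of the limit}\label{sec:char}

\subsection{Proof of Theorem~\ref{th:sharp}}

Throughout, (a)--(d) refer to Proposition~\ref{prop:kernel}. In parts 1 and 2, $d$ is as in (c).

\medskip\noindent\textbf{Part 1.} Here $D$ is comparable to $\eps$. For $|z_0|\le\Lambda$, (c) gives $p=\MM\gamma_t(d)(1+O(\eps))$. For $\Lambda$ large, this ball contributes at least $\MM e^{-K_0/\eps}$ to $\bar g_\eps$, with $K_0$ independent of $\Lambda$. By (a), both $p/\MM$ and $\gamma_t(d)$ are at most $e^{C/\eps}$ everywhere. By (H), the mass of $\{|z_0|>\Lambda\}$ is at most $e^{-(C+K_0+1)/\eps}$ for $\Lambda$ large enough. This region thus has an exponentially small relative effect on $g_\eps$ and $\bar g_\eps$.

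\medskip\noindent\textbf{Part 2.} Fix $\Lambda$ large in terms of $T$ and $R$. We divide the initial points into three regions.

On $\{|y_0|>\Lambda\}$, (a) gives $p/\MM\le\eps$. Also $\gamma_t(d)\le\eps$ there, unless $\kappa|u_0|\ge1$. The latter set has mass $O(\eps^4)$ by (M), and $\gamma_t\le C/\eps$.

The set $\{|y_0|\le\Lambda,\ |u_0|>\eps^{-1/3}\}$ has mass $O(\eps^2)$ by \eqref{eq:L}. On it, $p/\MM$ and $\gamma_t(d)$ are at most $C/\eps$, by (a). These first two regions therefore contribute $O(\eps)$ to both $g_\eps/\MM$ and $\bar g_\eps/\MM$.

On the remaining region $\Omega$, we have $\eps|u_0|^3\le1$. With $s=|d|/\sigma_t$, the error in (c) is at most $C\eps\big(1+s^2+|u_0|^3(1+s)\big)$. Hence
\[
|p/\MM-\gamma_t(d)|\le C\eps\,(1+|u_0|^3)\,\sigma_t^{-1}e^{-s^2/4}.
\]
We integrate first in $y_0$ and then in $u_0$, using \eqref{eq:L}. This proves $|g_\eps-\bar g_\eps|\le C\eps\MM$.

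For \eqref{eq:corr}, observe that on $\Omega$
\[
|y_0-e^{at}y|\le C\big(|d|+\eps(1+|u_0|)\big),\qquad\int_{|y_0|\le\Lambda}\gamma_t(d)\,dy_0=e^{at}+O(\eps).
\]
By the bound on $\partial_xg^0_\eps$, replacing $g^0_\eps(x_0,v_0)$ by $g^0_\eps(\beta_\eps(0)+e^{at}y,v_0)$ in $\int_\Omega\gamma_t(d)\,g^0_\eps$ costs $O(\sqrt D)$. Restoring the values $|u_0|>\eps^{-1/3}$ costs $O(\eps^2)$. This gives \eqref{eq:corr}.

\medskip\noindent\textbf{Part 3.} By (M), for any $K$ there is a radius, depending on $\eps$, outside which the initial mass is at most $e^{-K/D}$. Choose $t_\eps$ so that (d) applies inside this radius for all $t\ge t_\eps$. By (a), and since $\gamma_\infty(y-\kappa u)\ge e^{-C/D}$, the exterior is negligible when $K$ is large. We conclude using $\EE(y-\kappa u,0)\le C\eps(1+\eps^2y^2/D^2)$.

By \eqref{eq:m4}, a stationary or periodic solution satisfies (M) with $M=C_0/c_0$. For such a solution, any time can be shifted beyond $t_\eps$ by a multiple of the period. \qed

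\subsection{Identification of the limit}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
By Lemma~\ref{lem:mom}, $\int_0^T|\mathsf e|\le C\eps(1+T)$. Equation \eqref{eq:means} and Gronwall's lemma show that $(\alpha_\eps,\beta_\eps)\to(\alpha,\beta)$ locally uniformly.

By Theorem~\ref{th:main}, it remains to prove that $\varphi_\eps\to\varphi$. For $(t,x)$ in a compact subset of $(0,\infty)\times\R$, the argument of Step 1 above restricts the integral defining $\varphi_\eps$ to a fixed compact interval of values of $x_0$, up to an error $O(D)$. On that interval, the exponent multiplied by $D$ converges uniformly to the quadratic term in \eqref{eq:HL}, which is uniformly continuous in $(t,x,x_0)$. Cover the interval by finitely many short intervals. The large deviation upper bound then gives $\limsup\varphi_\eps\le\varphi$. The lower bound, applied near an almost maximizing point, gives $\liminf\varphi_\eps\ge\varphi$. Both inequalities are uniform on the compact set, by uniform continuity.

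Finally, the initial means are bounded. Moreover, any sequence of probability measures on $\R$ has a subsequence satisfying a weak large deviation principle at a prescribed diverging speed \cite[Lemma 4.1.23]{DZ}. This proves the last assertion.
\end{proof}

Let us draw some consequences for the model of \cite{QT}, where $\delta=\eps$. Every limit point is exactly quadratic in $v$, so the solutions of \eqref{eq:QT} with flat pieces never occur. Formula \eqref{eq:HL} is the Hopf--Lax formula for the equation
\[
\partial_t\varphi=(ax-b\alpha)\partial_x\varphi+|\partial_x\varphi|^2,
\]
which is derived formally in \cite{QT}. If $\varphi_0=-(x-\beta_0)^2/2\Sigma_0$, then
\[
\varphi(t,x)=-\frac{(x-\beta(t))^2}{2\big(\Sigma_0e^{-2at}+\Sigma(t)\big)},
\]
which agrees with \eqref{eq:guess} only when $\Sigma_0=1/a$.

If the initial law does not depend on $\eps$, let $I$ be the support of its $x$-marginal. Then $\varphi_0$ equals $0$ on $I$ and $-\infty$ elsewhere, and the whole family converges, with
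\[
\varphi(t,x)=-\frac{\operatorname{dist}\big(x,\ \beta(t)+e^{-at}(I-\beta_0)\big)^2}{2\Sigma(t)} .
\]
Smooth compactly supported densities satisfy (H). Alternating between two of them, with the same means and different sets $I$, produces a family for which $\eps\log g_\eps$ does not converge. Thus (H) alone cannot give convergence of the whole family.

\section{Discussion}

Under strong coupling, the two variables forget their initial state at very different speeds. The voltage takes its Gaussian profile almost at once. The adaptation variable keeps the memory of its initial marginal, including its exponentially small tails, and approaches a universal profile only at the rate $a$. The exponent in Theorem~\ref{th:main} comes from the cubic damping. By Lemma~\ref{lem:path}, no initial voltage can displace the adaptation variable by more than $C\sqrt\eps$. A polynomially small fraction of cells with voltages of order $\eps^{-1/2}$ is enough to make a displacement of that order visible in the Hopf--Cole transform.

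Our time-uniform estimates are centered at the true mean $(\alpha_\eps,\beta_\eps)$. We compare that mean with a solution of \eqref{eq:ode} only on bounded time intervals, and we make no claim about the existence or stability of periodic solutions. The estimates also exclude the initial layer, and they are local in $(x,v)$. Finally, the spatially extended model and the more general nonlinearities of \cite{BB} are not covered. Once the centering is done, our kernel estimates use only the form of \eqref{eq:X} and the bounds on $c_1,c_2$, which suggests that the method can be extended to spatial models with cubic nonlinearity.

\begin{thebibliography}{99}
\bibitem{BFFT} J. Baladron, D. Fasoli, O. Faugeras and J. Touboul, \emph{Mean-field description and propagation of chaos in networks of Hodgkin--Huxley and FitzHugh--Nagumo neurons}, J. Math. Neurosci. 2 (2012), 10.
\bibitem{Bif} \emph{Bifurcation theory can predict behaviours of large assemblies of neurons}, preprint, arXiv:2612.39891.
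\bibitem{B} A. Blaustein, \emph{Large coupling in a FitzHugh--Nagumo neural network: quantitative and strong convergence results}, arXiv:2203.14558.
\bibitem{BB} A. Blaustein and E. Bouin, \emph{Concentration profiles in FitzHugh--Nagumo neural networks: a Hopf--Cole approach}, arXiv:2207.11010.
\bibitem{BF} A. Blaustein and F. Filbet, \emph{Concentration phenomena in FitzHugh--Nagumo's equations: a mesoscopic approach}, arXiv:2201.02363.
\bibitem{DF} D. Dacunha-Castelle and D. Florens-Zmirou, \emph{Estimation of the coefficients of a diffusion from discrete observations}, Stochastics 19 (1986), 263--284.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{FU} D. Feyel and A. S. \"Ust\"unel, \emph{Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space}, Probab. Theory Related Fields 128 (2004), 347--385.
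\bibitem{LP} E. Lu\c con and C. Poquet, \emph{Periodicity induced by noise and interaction in the kinetic mean-field FitzHugh--Nagumo model}, Ann. Appl. Probab. 31 (2021), 561--593.
\bibitem{MQT} S. Mischler, C. Qui\~ninao and J. Touboul, \emph{On a kinetic FitzHugh--Nagumo model of neuronal network}, Comm. Math. Phys. 342 (2016), 1001--1042.
\bibitem{PV} G. Paouris and P. Valettas, \emph{Variance estimates and almost Euclidean structure}, arXiv:1703.10244.
\bibitem{QT} C. Qui\~ninao and J. D. Touboul, \emph{Clamping and synchronization in the strongly coupled FitzHugh--Nagumo model}, arXiv:1804.06758.
\bibitem{T} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. 6 (1996), 587--600.
\end{thebibliography}

\end{document}
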